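\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Sharp Tradeoff Between Two Moments of a Balanced Boolean Function at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on the discrete cube, let $Y$ be its image under a binary symmetric channel with crossover probability $\alpha$, and let $P=\Pr(f(X)=1|Y)$ for a balanced Boolean function $f$. Ordentlich, Shayevitz and Weinstein bounded $I(f(X);Y)$ through the even moments of $1-2P$, and named the tradeoff between low and high moments as an obstacle to going further. We determine the tradeoff between two moments as $\alpha\to0$, with the exact constant, over a wide range of parameters. For example, put $D_k=1-\E(1-2P)^{2k}$, and fix $0<s<\frac12$ and $t>1-s$ such that $t/(1-2s)$ is not an integer. Among balanced functions with $D_1\le4\alpha^{1-s}$, the infimum of $D_k$ for $k=\lceil\alpha^{-t}\rceil$ is asymptotic to $\frac4\pi\lfloor t/(1-2s)\rfloor\alpha^s$, and majorities of intermediate size are asymptotically optimal. We also show that as $\alpha\to0$, the best lower bound on $H(f(X)|Y)$ that can be obtained by bounding each moment separately is half of the true minimum.
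\end{abstract}

\section{Introduction}

Let $X$ be uniform on $\{-1,1\}^n$, and obtain $Y$ by negating each coordinate of $X$ independently with probability $0<\alpha\le\frac12$. For $f:\{-1,1\}^n\to\{0,1\}$ and an integer $k\ge1$, define the posterior probability and the \emph{deficit} of its $2k$-th moment by
\[
P_Y^f=\Pr(f(X)=1|Y),\qquad D_k(f)=1-\E(1-2P_Y^f)^{2k}.
\]
All functions in this paper are balanced, that is, $\E f(X)=\frac12$. The Taylor series of the binary entropy function $h$ gives\footnote{We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm.}
\begin{align}
H(f(X)|Y)=\sum_{k\ge1}c_kD_k(f),\qquad c_k=\frac{\log e}{2k(2k-1)}.\label{eq:series}
\end{align}
Courtade and Kumar~\cite{ck} conjectured that a dictatorship minimizes this sum, so that $H(f(X)|Y)\ge h(\alpha)$. Ordentlich, Shayevitz and Weinstein~\cite{osw} approached the conjecture by bounding the terms one at a time. They observed that dictatorship has the smallest $D_1$ while majority does better for very large $k$, and they raised the problem of quantifying the tradeoff between low and high moments.

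The conjecture has since been proved~\cite{chen,kt,mb}. Maximizers of a single moment of $P_Y^f$ have also been studied, beginning with Mossel and O'Donnell~\cite{mo} and most recently in~\cite{jmw,ky}. Our subject is the tradeoff itself. A dictatorship has $D_\ell=1-(1-2\alpha)^{2\ell}$, which is about $4\ell\alpha$ when $\ell\alpha$ is small. We ask how small $D_k$ can be made if $D_\ell$ is allowed to be $A$ times larger:
\[
F_\alpha(\ell,A,k)=\inf\{D_k(f):\ n\ge1,\ f\text{ balanced},\ D_\ell(f)\le4\ell\alpha A\}.
\]

The best earlier bound that we know of follows from the Hellinger inequality, proved in~\cite{hel}. It states that $V=1-(1-2P_Y^f)^2$ satisfies $\E\sqrt V\ge2\sqrt{\alpha(1-\alpha)}$ for balanced $f$. Splitting at $V=u/k$ and using Cauchy--Schwarz gives $\E\sqrt V\le\sqrt{D_1D_k/(1-e^{-u})}+\sqrt{u/k}$. Hence
\begin{align}
F_\alpha(1,A,k)\ge\frac{1-o(1)}{A}\qquad(\alpha\to0,\ k\alpha\to\infty).\label{eq:old}
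\end{align}
That inequality alone gives no more, however large $k$ is. Indeed, it is satisfied by a variable $V$ that equals $4A^2\alpha$ with probability $1/A$ and vanishes otherwise.

We show that the correct numerator in~\eqref{eq:old} increases with $k$ in steps of size $4/\pi$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $0<\epsilon<1$ there is a constant $C$ with the following property. Let $k,\ell,J$ be positive integers, and suppose that
\[
CJ\le A\le\frac1{C\ell\sqrt\alpha}.
\]
\begin{enumerate}[(i)]
\item If $k\ge\big(\frac{CJ}{A^2\alpha}\big)^J$, then every balanced Boolean function, in any dimension, with $D_\ell(f)\le4\ell\alpha A$ satisfies
\begin{align}
\frac{D_k(f)}{4k\alpha}+\sqrt{\frac{\pi A\,D_k(f)}{4J}}\ \ge\ 1-\epsilon.\label{eq:main}
\end{align}
\item If $k\le\big(\frac{J+1}{CA^2\alpha}\big)^{J+1}$, then some majority function has $D_\ell\le4\ell\alpha A$ and $D_k\le(1+\epsilon)\frac{4J}{\pi A}$.
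\end{enumerate}
\end{theorem}

The two terms in~\eqref{eq:main} correspond to dictatorship and to majority on about $\pi A^2/2$ bits. Corollary~\ref{cor:asym} converts the theorem into asymptotic formulas for $F_\alpha$. In particular, take $\ell=\lceil\alpha^{-r}\rceil$, $A=\alpha^{-s}$ and $k=\lceil\alpha^{-t}\rceil$, where $r,t\ge0$ and $s>0$ are fixed and $r+s<\frac12$. Then, as $\alpha\to0$,
\begin{align}
F_\alpha(\ell,A,k)\sim
\begin{cases}
4k\alpha,& t<1-s,\\[4pt]
\dfrac4\pi\Big\lfloor\dfrac t{1-2s}\Big\rfloor\alpha^s,& t>1-s\ \text{ and }\ \dfrac t{1-2s}\notin\mathbb Z.
\end{cases}\label{eq:stairs}
\end{align}
For $\ell=1$ the first line can also be deduced from the Hellinger inequality, so the second line is the main point. It shows that once the budget for a low moment is fixed, one majority is asymptotically optimal for all these high moments at once.

To prove Theorem~\ref{thm:main}, we reveal the bits of $X$ in order and follow the conditional mean of $f$. A small $D_\ell$ limits the total length of the steps of this martingale, so the steps cannot all be short. A large $k$ allows us to force the channel to flip $J$ chosen coordinates, and each flip raises the mean of $f$ by twice a step length. The Gaussian isoperimetric function supplies weights under which these two estimates combine with no asymptotic loss.

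The weights come from a discrete martingale variant of Bobkov's inequality~\cite{bob}, modeled on its stochastic proof by Barthe and Maurey~\cite{bm}. Eldan and Gross~\cite{eg} use related pathwise arguments on the cube. The idea of biasing a function by altering a few bits as they are revealed appears in~\cite{lls,emm}. Our proofs use neither the Courtade--Kumar inequality nor the Hellinger inequality.

\section{Preliminaries}

Put $\rho=1-2\alpha$ and $\xi_j=\ind\{X_j\ne Y_j\}$. The $\xi_j$ are i.i.d.\ Bernoulli$(\alpha)$, both given $X$ and given $Y$. We abbreviate $f(X)$ to $f$ and $(X_1,\dots,X_{j-1})$ to $X_{<j}$. A sequence $(u_j)_{j\le n}$ is \emph{predictable} if each $u_j$ is a function of $X_{<j}$. Bounds on such sequences are understood to hold for every value of $X$.

Let $b_j=\E(f|X_{\le j})$. There is a predictable sequence $(\Delta_j)$ such that
\begin{align}
b_j=b_{j-1}+\Delta_jX_j,\qquad f=\frac12+\sum_j\Delta_jX_j,\qquad\E\sum_j\Delta_j^2=\frac14.\label{eq:mart}
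\end{align}
Replacing $f$ by $1-f$ does not change $|\Delta_j|$. For $0<\eta\le\frac12$ define
\[
Q_f(\eta)=\E\min\{P_Y^f,\eta\}-\frac\eta2\ \ge0.
\]

\begin{proposition}[Basic properties of the deficits]\label{prop:basic}
Let $f$ be balanced.
\begin{enumerate}[(i)]
\item $D_k(f)$ is nondecreasing in $k$, and $D_k(f)/k$ is nonincreasing.
\item $D_k(f)\ge\eta^{-1}(1-e^{-4k\eta})\big(Q_f(\eta)+Q_{1-f}(\eta)\big)$.
\item If $\phi=\phi(X,Y)\ge0$ and $\E(\phi|Y)=\eta$, then $Q_f(\eta)\ge\E(f\phi)-\frac\eta2-\E(\phi-1)_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from $1-x^k=(1-x)\sum_{i<k}x^i$ for $x\in[0,1]$. For (ii), the function $\Psi(p)=1-(1-2p)^{2k}$ is concave, symmetric about $\frac12$, and zero at $0$. Therefore
\[
\Psi(p)\ge\frac{\Psi(\eta)}\eta\min\{p,1-p,\eta\}=\frac{\Psi(\eta)}\eta\big(\min\{p,\eta\}+\min\{1-p,\eta\}-\eta\big),
\]
and $\Psi(\eta)\ge1-e^{-4k\eta}$. For (iii), observe that $\E(f\min\{\phi,1\}|Y)$ is at most $P_Y^f$ and at most $\eta$.
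\end{proof}

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric function $\U=\Phi'\circ\Phi^{-1}$ is concave, symmetric about $\frac12$, and zero at $0$ and $1$. It satisfies $\U(\frac12)=1/\sqrt{2\pi}$ and $\U''=-1/\U$. For $0\le a\le\min\{b,1-b\}$, Taylor's formula gives
\begin{align}
g(b,a):=\U(b)-\frac{\U(b+a)+\U(b-a)}2=\frac12\int_{-a}^a\frac{a-|x|}{\U(b+x)}\,dx.\label{eq:gap}
\end{align}

\begin{proposition}\label{prop:gap}
For all such $a$ and $b$, we have $g(b,a)\le\sqrt{2/\pi}\,a$.
\end{proposition}

\begin{proof}
Since $1/\U$ is convex, $g(b,a)$ is convex in $b$. It is also symmetric about $b=\frac12$, so $g(b,a)\le g(a,a)$. Moreover,
\[
\frac{g(a,a)}a=\frac12\int_0^2(1-|1-x|)\frac a{\U(ax)}\,dx.
\]
This is nondecreasing in $a$, because $\U$ is concave with $\U(0)=0$. Its value at $a=\frac12$ is $2\U(\frac12)=\sqrt{2/\pi}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

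We begin by attaching weights to the steps of the martingale~\eqref{eq:mart}. Steps of length at most $\sigma$ receive weights $w_j$, and longer steps receive weights $\omega_j$.

\begin{lemma}\label{lem:weights}
For every $0<\epsilon<1$ there is $K\ge1$ such that the following holds. For every balanced $f$ and $0<\sigma\le1/K$, there are predictable $w_j\ge0$ and $\omega_j\in[0,1]$ with
\[
\sum_jw_j^2\le1,\qquad w_j\le K|\Delta_j|\,\ind\{|\Delta_j|\le\sigma\},\qquad\sum_j\omega_j\le\frac K\sigma,
\]
and
\begin{align}
\sqrt{2\pi}\,\E\sum_jw_j|\Delta_j|+2\,\E\sum_j\omega_j|\Delta_j|\ge1-\epsilon.\label{eq:weights}
\end{align}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\frac12)$ with $\sqrt{2\pi}\,\U(\delta)+\delta\le\epsilon/2$. Call step $j$ \emph{active} if $b_0,\dots,b_{j-1}\in[\delta,1-\delta]$ and $\sum_{i\le j}\Delta_i^2\le1/\delta$. This condition is predictable, and the active steps form an initial segment $1,\dots,T$. Either $b_T\notin[\delta,1-\delta]$ or $\sum_j\Delta_j^2>1/\delta$, and the latter has probability at most $\delta/4$. Thus
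\begin{align}
\sqrt{2\pi}\,\E\,\U(b_T)\le\epsilon/2.\label{eq:end}
\end{align}

Assume that $K\ge1/\U(\delta)$, and write $g_j=g(b_{j-1},|\Delta_j|)$ and $v_j=(1-\sum_{i\le j}w_i^2)^{1/2}$. On active steps define recursively
\[
w_j=\frac{v_{j-1}|\Delta_j|}{\U(b_{j-1})}\ \text{ if }|\Delta_j|\le\sigma,
\qquad
\omega_j=\sqrt{\frac\pi2}\,\frac{g_j}{|\Delta_j|}\ \text{ if }|\Delta_j|>\sigma.
\]
All other weights are zero. Then $w_j\le v_{j-1}$ and $w_j\le K|\Delta_j|$, which gives the required bounds on $w_j$. Proposition~\ref{prop:gap} gives $\omega_j\le1$.

On active steps $g_j\le K_0\Delta_j^2$, where $K_0$ depends only on $\delta$. This follows from~\eqref{eq:gap} if $|\Delta_j|\le\delta/2$, and from Proposition~\ref{prop:gap} otherwise. Hence $\sum_j\omega_j\le2K_0/(\delta\sigma)\le K/\sigma$ for large $K$.

Since $v_j$ is predictable,
\begin{align}
v_{j-1}\U(b_{j-1})-\E\big(v_j\U(b_j)\,|\,X_{<j}\big)=(v_{j-1}-v_j)\U(b_{j-1})+v_jg_j.\label{eq:drop}
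\end{align}
On an active step with $|\Delta_j|>\sigma$, this is at most $g_j=\sqrt{2/\pi}\,\omega_j|\Delta_j|$. On an active step with $|\Delta_j|\le\sigma$, we have $v_j=v_{j-1}(1-\Delta_j^2/\U(b_{j-1})^2)^{1/2}$. By this and~\eqref{eq:gap}, each term on the right of~\eqref{eq:drop} is at most
\[
\Big(1+\frac\epsilon2\Big)\frac{v_{j-1}\Delta_j^2}{2\U(b_{j-1})}=\Big(1+\frac\epsilon2\Big)\frac{w_j|\Delta_j|}2,
\]
provided that $K$ is large in terms of $\delta$ and $\epsilon$. Now sum~\eqref{eq:drop} over $j\le T$, take expectations, and multiply by $\sqrt{2\pi}$. By~\eqref{eq:end}, the left side of~\eqref{eq:weights} is at least $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.
\end{proof}

The next three lemmas bound weighted sums of step lengths in terms of the deficits. The first one accounts for single flips.

\begin{lemma}\label{lem:single}
Let $\alpha\le\epsilon\le\frac1{10}$, and let $u_j\in[0,1]$ be predictable with $\sum_ju_j\le\epsilon/(k\alpha)$. Then
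\[
D_k(f)\ge(1-5\epsilon)\,8k\alpha\,\E\sum_ju_j|\Delta_j|.
\]
\end{lemma}

\begin{proof}
Let $\chi_j$ be the indicator that $f$ equals $0$ when $X_j$ is replaced by $Y_j$, and equals $1$ when $X_j$ is replaced by $-Y_j$. Put $\eta=\epsilon/k$ and
\[
\phi=\eta+\sum_ju_j\chi_j(\xi_j-\alpha)\ \ge0,\qquad N_j=u_j\chi_j\xi_j.
\]
Given $Y$, the product $u_j\chi_j$ is independent of $\xi_j$, so $\E(\phi|Y)=\eta$. Since $f=\xi_j$ whenever $\chi_j=1$, we also have $\E(f\phi)=\frac\eta2+(1-\alpha)\E\sum_jN_j$.

Let $X^j$ denote $X$ with coordinate $j$ negated. Then
\[
N_j=u_j\xi_j\ind\{f(X)=1,\ f(X^j)=0\}.
\]
Given $X_{<j}$, the event in this indicator has probability $\frac12\Pr(f(X)\ne f(X^j)|X_{<j})\ge|\Delta_j|$. Therefore $\E N_j\ge\alpha\E(u_j|\Delta_j|)$.

For numbers $x_i\in[0,1]$, Bonferroni's inequality gives $\sum_ix_i-1\le\sum_{i<j}x_ix_j$. Applied to $\eta,N_1,\dots,N_n$, it shows that
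\[
(\phi-1)_+\le\eta\sum_jN_j+\sum_{i<j}N_iN_j.
\]
Given $X$, the $N_j$ are independent and their means sum to at most $\eta$. Hence $\E(\phi-1)_+\le2\eta\,\E\sum_jN_j$, and Proposition~\ref{prop:basic}(iii) yields
\[
Q_f(\eta)\ge(1-3\epsilon)\,\alpha\,\E\sum_ju_j|\Delta_j|.
\]
The same bound holds for $1-f$. To finish, apply Proposition~\ref{prop:basic}(ii) and use $1-e^{-4\epsilon}\ge4\epsilon(1-2\epsilon)$.
\end{proof}

The second lemma disposes of very small weights.

\begin{lemma}\label{lem:tiny}
Let $u_j\in[0,\sqrt\alpha]$ be predictable with $\sum_ju_j^2\le1$. For every $M>0$,
\[
\E\sum_ju_j|\Delta_j|\le\frac1M+\frac{(M+2)D_1(f)}{4\sqrt\alpha}.
\]
\end{lemma}

\begin{proof}
Let $Z_j=\sum_{i\le j}u_i\,\mathrm{sgn}(\Delta_i)(X_i-\rho Y_i)$. Both $Z_j$ and $b_j$ are martingales for the filtration generated by the pairs $(X_j,Y_j)$, and $Z_j$ is also a martingale given $Y$. Let $T$ be the first $j$ with $|Z_j|>M\sqrt\alpha$, or $n$ if there is none. Then $|Z_T|\le(M+2)\sqrt\alpha$ and $\E(Z_T|Y)=0$. Orthogonality of the increments and the identity $\E|f-P_Y^f|=D_1(f)/2$ give
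\[
(1-\rho^2)\,\E\sum_{j\le T}u_j|\Delta_j|=\E(fZ_T)=\E\big((f-P_Y^f)Z_T\big)\le\frac{(M+2)\sqrt\alpha\,D_1(f)}2.
\]
Note that $2\alpha\le1-\rho^2\le4\alpha$. As $\E Z_n^2\le4\alpha$, the maximal inequality gives $\Pr(T<n)\le4/M^2$. By Cauchy--Schwarz and~\eqref{eq:mart}, the steps $j>T$ contribute at most $\E\big(\ind\{T<n\}(\sum_j\Delta_j^2)^{1/2}\big)\le1/M$.
\end{proof}

The third lemma produces the factor $J$.

\begin{lemma}\label{lem:forced}
Let $J\ge1$ be an integer, let $0<\gamma<\frac13$, and suppose that $\sqrt\alpha\le\theta\le\gamma^2/J$. Let $p_j\ge0$ be predictable with
\[
\sum_jp_j\le1,\qquad\sum_jp_j^2\le\theta^2,\qquad\sum_jp_j|\Delta_j|\le\theta,\qquad\max_jp_j\le J\theta^2,
\]
and put $R=\E\sum_jp_j|\Delta_j|$. If $k\ge\big(\frac{J\theta^2}{\gamma^4\alpha}\big)^J$, then
\[
D_k(f)\ge4J(R-15\gamma\theta).
\]
\end{lemma}

\begin{proof}
We may assume that $p_j=0$ when $\Delta_j=0$. Put $q_j=2p_j\ind\{Y_j\Delta_j<0\}$, and call step $j$ \emph{live} if
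\[
\sum_{i\le j}q_i\le1+\gamma\qquad\text{and}\qquad\sum_{i<j}q_i\xi_i\le J\theta^2/\gamma^2.
\]
The live steps form an initial segment. Let $\mathcal I_j=(\sum_{i<j}q_i,\sum_{i\le j}q_i]$ if $j$ is live, and $\mathcal I_j=\emptyset$ otherwise. These intervals are disjoint, and $\mathcal I_j$ is determined by $(X_{<j},Y_{\le j})$.

For $m\ge0$ define a law $\mathbb P_m$, with expectation $\E_m$, as follows. Draw $m$ independent uniform points in $[0,1+2\gamma]$, and independently draw a uniform $Y$. Then generate $X_1,\dots,X_n$ in order. If $\mathcal I_j$ contains one of the points, call step $j$ \emph{forced} and set $X_j=-Y_j$. Otherwise set $X_j=-Y_j$ with probability $\alpha$ and $X_j=Y_j$ with probability $1-\alpha$. Under $\mathbb P_m$, the sign $Y_j$ is uniform and independent of the points together with $(X_{<j},Y_{<j})$.

\smallskip\noindent\emph{The likelihood ratio.}
Given the points, the density of $(X,Y)$ under $\mathbb P_J$ with respect to the original law is $\prod_{j\text{ forced}}(\xi_j/\alpha)$. Fix $(X,Y)$, and let $\psi$ be the function that equals $\xi_j/\alpha$ on $\mathcal I_j$ and $1$ off these intervals. The product is at most the product of the values of $\psi$ at the $J$ points. Averaging over the points, we find that the unconditional density $L(X,Y)$ satisfies
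\[
L\le\Big(1+\frac1\alpha\sum_{j\text{ live}}q_j\xi_j\Big)^J\le\Big(1+\frac{J\theta^2/\gamma^2+2J\theta^2}\alpha\Big)^J\le\Big(\frac{4J\theta^2}{\gamma^2\alpha}\Big)^J=:\frac1\eta.
\]
Since $Y$ is still uniform, $\E(L|Y)=1$. Proposition~\ref{prop:basic}(iii) with $\phi=\eta L$ gives
\begin{align}
Q_f(\eta)\ge\eta\big(\E_Jf-\tfrac12\big).\label{eq:tilt}
\end{align}

\smallskip\noindent\emph{The change in the mean.}
Given the points and $(X_{<j},Y_{\le j})$, the mean of $\Delta_jX_j$ is
\[
\rho\Delta_jY_j+(1+\rho)|\Delta_j|\ind\{j\text{ forced}\}.
\]
Thus $\E_Jf-\frac12=(1+\rho)\E_J\sum_{j\text{ forced}}|\Delta_j|$. We keep only the steps whose interval contains exactly one point. Fix a value of $(X_{<j},Y_{\le j})$. A point that lies in the corresponding $\mathcal I_j$ lies in no earlier interval, so deleting it does not change the conditional probability of this value. Integrating over the position of that point, and summing over the $J$ choices of point, we obtain
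\begin{align}
\E_Jf-\frac12\ge\frac{(1+\rho)J}{1+2\gamma}\ \E_{J-1}\sum_{j\text{ live, not forced}}q_j|\Delta_j|.\label{eq:gain}
\end{align}

\smallskip\noindent\emph{Comparison with $R$.}
We now work under $\mathbb P_{J-1}$. Condition on $(X_{<j},Y_{\le j})$ and on the labels and positions of the points lying in $\mathcal I_1\cup\dots\cup\mathcal I_{j-1}$. The other points have had no effect so far, so they are uniform on the complement of this union, which has length at least $\gamma$. Consequently
\begin{align}
\mathbb P_{J-1}(j\text{ forced}\,|\,X_{<j},Y_{\le j})\le Jq_j/\gamma.\label{eq:hazard}
\end{align}
Given $(X_{<j},Y_{<j})$, the variable $q_j$ equals $0$ or $2p_j$ with equal probabilities. We use these facts, and $J\theta\le\gamma^2$, in three estimates.

First, the mean of $X_j$ given $(X_{<j},Y_{<j})$ has modulus at most $2Jp_j/\gamma$, and the same then holds given $X_{<j}$ alone. A sign with mean $\mu$ has relative entropy at most $\mu^2$ nats with respect to a uniform sign. By the chain rule, the law of $X$ has relative entropy at most $4J^2\theta^2/\gamma^2\le4\gamma^2$ with respect to the uniform law. By Pinsker's inequality their total variation distance is at most $2\gamma$. Since $\sum_jp_j|\Delta_j|$ is a function of $X$ with values in $[0,\theta]$,
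\[
\E_{J-1}\sum_jq_j|\Delta_j|=\E_{J-1}\sum_jp_j|\Delta_j|\ge R-2\gamma\theta.
\]

Second, $\sum_j(q_j-p_j)$ is a sum of martingale differences with variance at most $\theta^2$. Hence $\sum_jq_j>1+\gamma$ has probability at most $\theta^2/\gamma^2\le\gamma$. By~\eqref{eq:hazard},
\[
\E_{J-1}\sum_jq_j\xi_j\le\E_{J-1}\sum_jq_j\Big(\alpha+\frac{Jq_j}\gamma\Big)\le\alpha+\frac{2J\theta^2}\gamma\le\frac{3J\theta^2}\gamma.
\]
Markov's inequality now shows that all steps are live with probability at least $1-4\gamma$. Since $\sum_jq_j|\Delta_j|\le2\theta$, omitting the steps that are not live costs at most $8\gamma\theta$.

Third, by~\eqref{eq:hazard} and $|\Delta_j|\le\frac12$, omitting the forced steps costs at most $\frac J{2\gamma}\E_{J-1}\sum_jq_j^2\le\gamma\theta$.

The expectation in~\eqref{eq:gain} is therefore at least $(R-11\gamma\theta)_+$. Also $(1+\rho)/(1+2\gamma)\ge2(1-3\gamma)$ and $R\le\theta$, so~\eqref{eq:tilt} gives
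\[
Q_f(\eta)\ge2J\eta\,(R-14\gamma\theta)_+.
\]
The same bound holds for $1-f$. The assumption on $k$ implies that $4k\eta\ge\gamma^{-2}$, and so $1-e^{-4k\eta}\ge1-\gamma$. Proposition~\ref{prop:basic}(ii) completes the proof.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to take $\epsilon\le\frac1{10}$ and to prove~\eqref{eq:main} with $1-O(\epsilon)$ on the right, where the implied constant is absolute. Write $D_k=D_k(f)$. We may assume that $D_k\le4k\alpha$ and $D_k\le4J/(\pi A)$, since otherwise one term in~\eqref{eq:main} exceeds $1$.

Take $K$ from Lemma~\ref{lem:weights}, and put
\[
B=\frac K{\epsilon^2},\qquad\gamma=\frac{\epsilon^2}{KB},\qquad\tau=\frac BA,\qquad\sigma=J\tau,\qquad\theta=K\tau.
\]
Let $C\ge(KB)^2/\gamma^4$, a bound that depends only on $\epsilon$. Then $\alpha\le\epsilon$ and $\sigma\le B/C\le1/K$. Let $w_j$ and $\omega_j$ be the weights given by Lemma~\ref{lem:weights}. We bound both sums in~\eqref{eq:weights} from above.

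Apply Lemma~\ref{lem:single} to $u_j=\omega_j\min\{1,\epsilon\sigma/(Kk\alpha)\}$. Since $\epsilon\sigma/K=J/(\epsilon A)$, we get
\[
D_k\ge(1-5\epsilon)\min\Big\{4k\alpha,\frac{4J}{\epsilon A}\Big\}\cdot2\,\E\sum_j\omega_j|\Delta_j|.
\]
By our two assumptions on $D_k$, it follows that
\begin{align}
2\,\E\sum_j\omega_j|\Delta_j|\le\frac{D_k}{4k\alpha}+O(\epsilon).\label{eq:long}
\end{align}

Next put $p_j=w_j^2\min\{1,\tau/|\Delta_j|\}$, with $p_j=0$ if $\Delta_j=0$. Since $w_j\le K|\Delta_j|$ and $w_j\le K\sigma=J\theta$, we have $p_j\le\theta w_j\le J\theta^2$. We also have $p_j\le w_j^2$ and $p_j|\Delta_j|\le\tau w_j^2$. Thus $(p_j)$ satisfies the four conditions of Lemma~\ref{lem:forced}. The other hypotheses of that lemma hold because $\sqrt\alpha\le1/A\le\theta$, $J\theta\le KB/C\le\gamma^2$ and $\theta^2/\gamma^4\le C/A^2$. As $\gamma\theta=\epsilon^2/A$, the quantity $R=\E\sum_jp_j|\Delta_j|$ satisfies
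\begin{align}
AR\le\frac{AD_k}{4J}+15\epsilon^2\le1.\label{eq:high}
\end{align}

To use the constraint on $D_\ell$, put $W=\epsilon/(\ell\alpha)$ and $z_j=\min\{1,Ww_j^2\}$. Lemma~\ref{lem:single}, with $\ell$ in place of $k$, gives
\begin{align}
\E\sum_jz_j|\Delta_j|\le\frac A{2(1-5\epsilon)}\le A.\label{eq:low}
\end{align}
We now cover the terms of $\E\sum_jw_j|\Delta_j|$ by four classes.
\begin{enumerate}[(a)]
\item If $|\Delta_j|>\tau$, then $w_j^2=p_j|\Delta_j|/\tau$. By Cauchy--Schwarz, \eqref{eq:mart} and~\eqref{eq:high}, these steps contribute at most $\frac12\sqrt{R/\tau}\le B^{-1/2}\le\epsilon$.
\item To the steps with $w_j\le\sqrt\alpha$ we apply Lemma~\ref{lem:tiny} with $M=1/\epsilon$. Since $D_1(f)\le D_\ell(f)\le4\sqrt\alpha/C$, they contribute at most $2\epsilon$.
\item If $\sqrt\alpha<w_j<W^{-1/2}$, then $w_j\le z_j/(W\sqrt\alpha)$. By~\eqref{eq:low}, these steps contribute at most $A\ell\sqrt\alpha/\epsilon\le1/(C\epsilon)\le\epsilon$.
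\item On all remaining steps $z_j=1$ and $p_j=w_j^2$, so $w_j=\sqrt{z_jp_j}$. By Cauchy--Schwarz, \eqref{eq:high} and~\eqref{eq:low}, they contribute at most
\[
\sqrt{\frac{AR}{2(1-5\epsilon)}}\le\sqrt{\frac{AD_k}{8J}}+O(\epsilon).
\]
\end{enumerate}
Altogether,
\[
\sqrt{2\pi}\,\E\sum_jw_j|\Delta_j|\le\sqrt{\frac{\pi AD_k}{4J}}+O(\epsilon).
\]
Substituting this and~\eqref{eq:long} into~\eqref{eq:weights} proves the claim.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathrm{Inf}(f)=\sum_j\Pr(f(X)\ne f(X^j))$ be the total influence of $f$, and let $a_S$ be the Fourier coefficients of $2f-1$. The standard formulas~\cite{od} give
\begin{align}
D_1(f)=\sum_Sa_S^2(1-\rho^{2|S|})\le4\alpha\sum_S|S|a_S^2=4\alpha\,\mathrm{Inf}(f).\label{eq:inf}
\end{align}
For odd $N$, majority on $N$ bits has total influence $N2^{1-N}\binom{N-1}{(N-1)/2}\sim\sqrt{2N/\pi}$. Take the largest odd $N$ for which this is at most $A$, and let $f$ be that majority. Then $D_\ell(f)\le\ell D_1(f)\le4\ell\alpha A$. Moreover $N\sim\pi A^2/2$ as $A\to\infty$, so $N\alpha\le2A^2\alpha\le1$ for large $C$.

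For each $i\ge1$, the event $|\sum_jY_j|=2i-1$ has probability at most
\[
2^{1-N}\binom N{(N+1)/2}\sim\sqrt{\frac8{\pi N}}\sim\frac4{\pi A}.
\]
On this event at least $i$ flips are needed to change the majority, so $\min\{P_Y^f,1-P_Y^f\}\le(N\alpha)^i/i!$. Using $1-(1-2p)^{2k}\le\min\{1,4kp\}$, we obtain for large $C$
\[
D_k(f)\le\Big(1+\frac\epsilon3\Big)\frac4{\pi A}\Big(J+4k\sum_{i>J}\frac{(N\alpha)^i}{i!}\Big).
\]
Finally,
\[
4k\sum_{i>J}\frac{(N\alpha)^i}{i!}\le8k\Big(\frac{2eA^2\alpha}{J+1}\Big)^{J+1}\le8\Big(\frac{2e}C\Big)^{J+1}\le\frac\epsilon3,
\]
which gives the required bound.
\end{proof}

\medskip
The theorem determines $F_\alpha$ asymptotically outside two kinds of transition windows. Formula~\eqref{eq:stairs} is a special case of the following statement.

\begin{corollary}[The tradeoff curve]\label{cor:asym}
Let $\alpha\to0$, and let $A,\ell,k$ vary so that $A\to\infty$ and $\ell A\sqrt\alpha\to0$. Put $k_0=1$ and $k_j=(j/(A^2\alpha))^j$. Define $J$ by $k_J\le k<k_{J+1}$, and assume that $J=o(A)$.
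\begin{enumerate}[(i)]
\item If $kA\alpha/(J+1)\to0$, then $F_\alpha(\ell,A,k)\sim4k\alpha$.
\item Suppose that $kA\alpha/(J+1)\to\infty$. If $J\to\infty$, or if both $k/k_J\to\infty$ and $k/k_{J+1}\to0$, then $F_\alpha(\ell,A,k)\sim4J/(\pi A)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Passing to subsequences, we may assume that $J$ is constant or tends to infinity. Fix $\epsilon$. If $J\to\infty$, then $(J/(A^2\alpha))^\epsilon$ eventually exceeds $C^2$. Theorem~\ref{thm:main}(i) then applies with $\lfloor(1-\epsilon)J\rfloor$ in place of $J$, and Theorem~\ref{thm:main}(ii) applies with $\lceil(1+\epsilon)(J+1)\rceil$. If $J$ is constant and we are in case (ii), then $J\ge1$ and both parts of the theorem apply with $J$ itself.

In case (ii), majority gives $F_\alpha\le(1+O(\epsilon))4J/(\pi A)$. For functions with $D_k=O(J/A)$ the first term of~\eqref{eq:main} tends to zero, which gives the matching lower bound.

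In case (i), dictatorship gives $F_\alpha\le4k\alpha$. If $J\to\infty$, the second term of~\eqref{eq:main} tends to zero for functions with $D_k\le4k\alpha$, and the lower bound follows. If $J$ is constant, put $k'=\max\{k,\lceil A^{-3/2}/\alpha\rceil\}$. Then $k'A^2\alpha\to\infty$ and $k'A\alpha\to0$, so the same argument applies to $k'$, with $1$ in place of $J$. It remains to use $D_k/k\ge D_{k'}/k'$.
\end{proof}

\begin{remark}
Fix a balanced $f$ with $\mathrm{Inf}(f)\le A$, and an integer $1\le J\le A/C$. Take $\ell=1$ and $k=\lceil\alpha^{-J-1/2}\rceil$, and let $\alpha\to0$. At a point whose Hamming distance from the opposite value of $f$ is $d$, we have $\min\{P_y^f,1-P_y^f\}=\Theta(\alpha^d)$. Thus $D_k(f)$ tends to the measure of the set of points with $d\le J$. By~\eqref{eq:inf} and~\eqref{eq:main}, this measure is at least $(1-\epsilon)^2\,4J/(\pi A)$, and majority shows that $4/\pi$ is optimal. For $J=1$, inequalities of this form are due to Margulis~\cite{mar} and Talagrand~\cite{tal}. The lower bound $1/A$, which holds for all $A\ge1$ and is attained by dictatorship, follows from~\cite{dirx}.
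\end{remark}

We can also measure what is lost by ignoring the tradeoff. By~\eqref{eq:series}, the best lower bound on $H(f(X)|Y)$ that separate bounds on the moments can give is
\[
H_{\rm sep}(\alpha)=\sum_{k\ge1}c_k\inf_fD_k(f),
\]
where the infimum is over balanced functions in all dimensions. By Proposition~\ref{prop:basic}(i), the truncated series used in~\cite{osw} give no more than this.

\begin{corollary}[The limit of separate moment bounds]\label{cor:half}
As $\alpha\to0$, we have $H_{\rm sep}(\alpha)=(\frac12+o(1))h(\alpha)$.
\end{corollary}

\begin{proof}
We use $\sum_{k\le m}4kc_k\sim\log m$ and $h(\alpha)\sim\alpha\log(1/\alpha)$. Fix $0<r<\frac12$, and put $m=\lfloor\alpha^{-r}\rfloor$ and $A=\ln(1/\alpha)$. Corollary~\ref{cor:asym}(i), with $\ell=k=m$, shows that $\inf_fD_m(f)\sim4m\alpha$. By Proposition~\ref{prop:basic}(i), $\inf_fD_k(f)\ge(1-o(1))4k\alpha$ uniformly in $k\le m$. Hence $H_{\rm sep}(\alpha)\ge(r-o(1))h(\alpha)$.

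For the upper bound, let $\alpha\le\frac14$ and let $G$ be standard normal. By the central limit theorem, the posterior of majority on $N$ bits converges in law to $\Phi(\rho G/\sqrt{1-\rho^2})$ as $N\to\infty$. Therefore
\begin{align}
\lim_{N\to\infty}D_k(\mathrm{Maj}_N)\le\E\min\big\{1,4ke^{-\rho^2G^2/(8\alpha)}\big\}=O\big(\sqrt{\alpha\ln(2k)}\big).\label{eq:gauss}
\end{align}
Use dictatorship for $k\le\alpha^{-1/2}$ and~\eqref{eq:gauss} for larger $k$. The first range contributes at most $(\frac12+o(1))h(\alpha)$, and the second contributes $O(\alpha\sqrt{\ln(1/\alpha)})$.
\end{proof}

\section{Discussion}

Corollary~\ref{cor:half} shows that no improvement of the individual moment bounds in~\cite{osw} could have proved the Courtade--Kumar inequality, even to first order at low noise. The tradeoff between pairs of moments does recover the missing half. Take $\ell=\lfloor\alpha^{-1/4}\rfloor$ and $A=\ln(1/\alpha)$. If $D_\ell(f)>4\ell\alpha A$, then for small $\alpha$ the first $\ell$ terms of~\eqref{eq:series} already exceed $h(\alpha)$. Otherwise Corollary~\ref{cor:asym}(i) gives $D_k(f)\ge(1-o(1))4k\alpha$ for all $k\le1/(A^2\alpha)$, and these terms sum to $(1-o(1))h(\alpha)$ or more.

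The upper restriction on $A$ in Theorem~\ref{thm:main} is close to the natural boundary of the problem. By~\eqref{eq:gauss}, once $\ell A\sqrt\alpha$ exceeds a constant multiple of $\sqrt{\ln(2\ell)}$, the constraint on $D_\ell$ admits majorities of arbitrarily large size.

Several cases remain open. We have not found the constant when $kA\alpha$ is comparable to $J+1$, which is where dictatorship gives way to majority. Nor have we found it on the steps of the staircase, where $J$ is bounded and $k$ is comparable to some $k_j$. The asymptotic formulas also exclude bounded $A$, and $J$ of order $A$ or larger. Finally, our results concern two moments at a time, and they do not describe the joint range of three or more.

\end{document}
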